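\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{formalone}{Theorem 1}
\newtheorem*{formaltwo}{Theorem 2}
\newtheorem*{formalthree}{Theorem 3}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Dirty}{\mathrm{Dirty}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Mm}{\mathfrak{R}}

\title{Linear Structure Needs Linear Memory:\\ Space and Adaptivity in Stochastic Linear Bandits}
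\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic linear bandit with $K$ known arms in $\R^d$, regret $\widetilde O(\sqrt{dT})$ is attainable with $O(\log\log T)$ batches. We ask what remains of this guarantee when the learner has $W$ bits of memory. The question was left open by Huang, Lyu, Zhu and Huang, who showed that unstructured bandits need $\widetilde\Theta(K/W)$ batches. The natural guess for linear bandits, $\widetilde\Theta(d/W)$ batches, turns out to be false. There is instead a phase transition at $W\approx d$.

With $\widetilde O(d)$ bits, $O(\log\log T)$ batches suffice. With $W\le d^{1-\eta}$ bits and polynomially many arms, $\sqrt T$ regret takes $\widetilde\Theta(K/W)$ batches, as many as if the arms had no structure. With more arms, regret $\poly(d)\sqrt T$ takes $d^{\Omega(\log\log_d T)}$ batches, so no polynomial in $d$ is enough. Moreover, adaptivity cannot make up for missing memory: even a fully sequential learner incurs regret $\widetilde\Omega(d\sqrt{T/W})$ on an action set whose minimax regret is $\widetilde O(\sqrt{dT})$.

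These bounds far exceed the amount of information that the learner needs about the instance. The proof shows that it must learn the same information repeatedly, and that the number of repetitions multiplies across reward scales.
\end{abstract}

\section{Introduction}

In a stochastic linear bandit, each arm $a\in[K]$ comes with a known feature vector $x_a\in\R^d$, and its mean reward is $\mu_a=\langle x_a,\theta\rangle$ for an unknown $\theta$. A learner pulls arms $A_1,\dots,A_T$ and is judged by the expectation of
\[
\Reg_T:=\sum_{t=1}^T\Bigl(\max_a\mu_a-\mu_{A_t}\Bigr).
\]
Features let a pull of one arm inform the learner about the others. This lowers the minimax regret from $\widetilde\Theta(\sqrt{KT})$ to $\widetilde\Theta(\sqrt{dT})$ \cite{LS20}. We study which resources are needed to obtain this benefit.

\paragraph{Space constraint.}
The learner may retain $W$ bits about the rewards it has seen. The features are available for free, and computation is unrestricted. Without features, a logarithmic number of bits already gives regret $\widetilde O(\sqrt{KT})$ \cite{LSPY18,HLZH26}.

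\paragraph{Adaptivity constraint.}
The learner acts in at most $B$ batches and fixes all pulls of a batch before seeing any of their rewards. With unlimited memory, $O(\log\log T)$ batches give near-minimax regret, with or without features \cite{GHRZ19,RYZ21}.

Huang, Lyu, Zhu and Huang \cite{HLZH26} imposed both constraints on unstructured bandits. They proved that near-minimax regret takes $\widetilde\Theta(K/W)$ batches, so the two resources can be exchanged one for one. They asked what happens in linear and other structured models.

Since $\theta$ has only $d$ coordinates, one might expect the answer $BW=\widetilde\Theta(d)$. Our first result shows that the truth is very different.

\begin{theorem}[Informal]\label{thm:batches}
Fix $\eta>0$, let $\Omega(\log T)\le W\le d^{1-\eta}$, and let $T$ be at least a sufficiently large polynomial in $d$. In the worst case over action sets:
\begin{enumerate}
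\item[(i)] for $d\le K\le\poly(d)$, regret $\poly(K,\log T)\sqrt T$ takes $\widetilde\Theta(K/W)$ batches;
\item[(ii)] with quasi-polynomially many arms, regret $\poly(d)\sqrt T$ takes $d^{\Omega(\log\log_d T)}$ batches.
\end{enumerate}
\end{theorem}

For example, with $d^{100}$ arms and $d^{0.99}$ bits the learner needs about $d^{99.01}$ batches. An algorithm that ignores the features already matches this number. With fewer batches, the exponent of $T$ in the regret rises above $1/2$.

Our second result shows that no number of batches restores the minimax rate.

\begin{theorem}[Informal]\label{thm:regret}
There is a set of $K=d^{O(\log\log d)}$ arms on which, for $T\ge K^3$, every fully sequential learner with $\log_2T\le W\le d/\poly(\log d)$ bits has regret $\widetilde\Omega(d\sqrt{T/W})$. Already with $d^2$ arms, regret $\widetilde O(\sqrt{dT})$ requires $\widetilde\Omega(d)$ bits.
\end{theorem}

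Both effects disappear just above $d$ bits.

\begin{theorem}[Informal]\label{thm:upper}
On every action set, $\widetilde O(d)$ bits and $O(\log\log T)$ batches suffice for regret $\widetilde O(\sqrt{dT})$.
\end{theorem}

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{A superpolynomial memory--batch trade-off.} Theorem~\ref{thm:batches} determines the batch complexity of $\sqrt T$ regret for polynomially many arms, up to logarithmic factors. It also shows that this complexity is not bounded by any polynomial in the dimension.
\item \textbf{The memory complexity of near-minimax regret.} Theorems~\ref{thm:regret} and~\ref{thm:upper} show that it is $\widetilde\Theta(d)$. The lower bound does not come from the cost of writing down an action, since an arm is named by $\log_2K$ bits.
\item \textbf{A recursive lower-bound method for noisy rewards.} A single construction and a single counting inequality give both lower bounds.
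\end{itemize}
Theorem~\ref{thm:upper} is a space-efficient implementation of standard phased elimination. We include it to locate the threshold.

\begin{remark}
The lower bounds use Bernoulli rewards, unit feature vectors and $\|\theta\|_2\le1$. They allow adaptive batch boundaries, a free clock, free randomness, and unlimited memory inside a batch. They also apply to every class that contains linear bandits, such as linear contextual bandits (take a constant context) and generalized linear bandits (take the identity link).
\end{remark}

\subsection{Technical Overview}

\paragraph{Why counting information is not enough.}
The argument of \cite{HLZH26} shows that the actions must carry many bits about the instance, while the boundary states carry at most $BW$. In a linear bandit this cannot give more than $BW=\widetilde\Omega(d)$, because the whole action sequence of the algorithm in Theorem~\ref{thm:upper} is a function of $\widetilde O(d)$ bits. We must charge the learner each time it relearns something that it has forgotten.

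\paragraph{A tree of hidden tests.}
Let $r$ be $d/W$ divided by a polylogarithmic factor. The arms are the leaves of a forest with about $Wr$ roots, depth $L$, and branching factor about $r$. Each level below the roots owns a block of coordinates, called \emph{items}, and a hidden random subset of the items is \emph{defective}. Each node is assigned a small \emph{pool} of items. The node is \emph{clean} if its pool has no defective item, which has probability about $1/r$, and \emph{dirty} otherwise. An arm loses reward for every defective item in the pools along its path. The penalties are largest at the leaves and shrink rapidly toward the roots.

All arms whose paths are entirely clean are tied for optimality. Any root might carry a very small bonus, so the learner has to sample below many roots. It can afford this only along clean paths. To find clean nodes on one level it must sample many nodes of that level, which it can afford only through clean nodes of the level below.

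\paragraph{Short windows contain few clean nodes.}
Although there are far more nodes than dimensions, the pools form an expander, and a learner that examines only $Wr$ nodes finds them nearly independent. With probability $1-2^{-\Omega(W)}$, only $O(W)$ of them are clean. The failure probability is small enough for a union bound over memory states. Hence the same conclusion holds in \emph{every} time window, whatever was learned earlier.

Reward noise complicates this step, because the learner can spread a few pulls over each of very many nodes. We count nodes fractionally, according to how often they are sampled, and simulate all rewards in a window by a small number of exact queries to items.

\paragraph{The cost multiplies across levels.}
To examine $Wr$ nodes on one level, the learner needs $Wr$ clean nodes on the level below, and therefore about $r$ windows on that level. Iterating gives $r^L$ windows at the leaves. If batches are scarce, each such window costs a batch, which proves Theorem~\ref{thm:batches}. If they are plentiful, each window costs regret, which proves Theorem~\ref{thm:regret}.

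\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} defines the model. The lower bounds are proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:conclusion} lists what remains open. Two routine arguments are given in Appendix~\ref{app:deferred}.

\section{Related Work}\label{sec:related}

\paragraph{Limited adaptivity.}
Batched regret bounds for unstructured arms were established in \cite{PRCS16,GHRZ19}. Batched linear bandits were studied through optimal design and elimination in \cite{EKMM21,RYZ21}, and our algorithm follows that approach. Lau, McMorrow, Jamieson and Scarlett \cite{LMJS26} allow one bit of feedback per batch in linear bandits. Their learner keeps the full history of this feedback, so it never has to relearn anything.

\paragraph{Space-bounded learning and computation.}
Unstructured stochastic bandits can be learned with a constant number of words \cite{LSPY18}. Our union bound over the memory state at the start of a window is the method of Borodin and Cook \cite{BC82} for problems with many outputs. A bandit learner is not asked for many outputs, but exploration forces it to produce them.

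In convex optimization, Marsden, Sharan, Sidford and Valiant \cite{MSSV22} used a large barrier term to force repeated queries for the same information. Blanchard \cite{Bla24} nested such barriers in feasibility problems and obtained query bounds exponential in the number of layers; see also \cite{YB26}. We take the idea of multiplying the cost across layers from that work. Its instances use separation oracles that change over time and control what each query reveals. Our instance is a fixed linear function, and every pull reveals noisy information about all levels at once. The way we track partly revealed pools is similar to closure arguments for expanders in proof complexity \cite{AHI05}.

\paragraph{Joint constraints.}
The closest results are the $\widetilde\Theta(K/W)$ bound of \cite{HLZH26} and the characterization for Lipschitz bandits by Lyu and Huang \cite{LH26}. Their joint memory--batch bounds use two reward scales and compare the information in the actions with $BW$. From \cite{HLZH26} we use two ideas: truncating pull counts at a threshold, and forcing exploration through a change of measure that pays only for the first few pulls. Lemma~\ref{lem:explore} is their exploration argument applied to subtrees.

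\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. Tildes hide powers of $\log(KT)$. The power may depend on quantities that are declared to be fixed, such as $\eta$. An \emph{interval} is a set of consecutive rounds.

\subsection{Stochastic linear bandits}
An action set is a list $x_1,\dots,x_K\in\R^d$. An instance assigns to each arm a reward law on $[0,1]$ with mean $\mu_a=\langle x_a,\theta\rangle$. The reward $Y_t$ in round $t$ is a fresh sample from the law of $A_t$.

\subsection{Space-bounded and batched algorithms}
An algorithm may depend arbitrarily on the action set and on $T$. It has a free random seed $U$ and a set of at most $2^W$ states. It starts at time $t_0=0$ in a fixed state $M_0$. For $b=1,2,\dots$, it uses $(b,t_{b-1},M_{b-1},U)$ to choose an endpoint $t_b\in(t_{b-1},T]$ and all arms for rounds $t_{b-1}+1,\dots,t_b$. The next state $M_b$ is any measurable function of $(b,t_{b-1},M_{b-1},U)$ and the rewards of this batch. Round $T$ must be reached within $B$ batches. We call this a \emph{$(B,W)$-algorithm}. The case $B=T$ includes all fully sequential $W$-bit learners.

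The model of \cite{HLZH26} also requires the state to be updated after each reward within the same $W$ bits. Our lower bounds do not need this restriction, and our algorithm satisfies it.

For given $d,K,T$, define
\[
\Mm(B,W):=\sup_{x_1,\dots,x_K}\ \inf_{(B,W)\text{-algorithms}}\ \sup_\theta\ \E[\Reg_T].
\]
Here the $x_a$ are unit vectors, $\theta$ ranges over vectors of norm at most $1$ that give means in $[0,1]$, and rewards are Bernoulli. A lower bound with fewer arms or dimensions carries over by repeating arms and appending zero coordinates.

\section{Lower Bounds on Batches and Regret under Space Constraints}\label{sec:lower}

\paragraph{Standing notation.}
In this section $2\le d\le K$, the integer $W$ is at least $\log_2T$, and
\[
\lambda:=\lceil\log_2K\rceil,\qquad \Lambda:=3200\lambda^6 .
\]
A learner with less memory is covered by taking $W=\lceil\log_2T\rceil$. We have not optimized constants or powers of $\lambda$.

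\begin{formalone}[Formal]
Let $L\ge1$ be an integer with $K/W\le(d/W)^L$, and let $T\ge K^5$. If $1\le B\le K/(W\Lambda^L)$, then
\[
\Mm(B,W)\ \ge\ \Lambda^{-2}\Bigl(\frac KW\Bigr)^{1/L}\sqrt{WT}\,\Bigl(\frac T{K^5}\Bigr)^{1/(2^{L+2}-2)}.
\]
\end{formalone}

\begin{formaltwo}[Formal]
Let $L\ge1$ be an integer with $K/W\ge(d/W)^{L+1}$. If $W\le d/\Lambda$ and $T\ge K^3$, then
\[
\Mm(T,W)\ \ge\ \Lambda^{-2}\sqrt{dT}\,\Bigl(\frac dW\Bigr)^{1/2-2^{-L-1}}.
\]
\end{formaltwo}

The exponent of $T$ in Theorem~\ref{thm:batches} is $1/(2-2^{-L})$. With unlimited memory this exponent is attained in $L+1$ batches \cite{GHRZ19}. Thus about $(d/W)^L$ batches with $W$ bits give no better exponent than $L+1$ batches with unlimited memory. The informal statements correspond to the following parameter choices, which are verified in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:main}
Fix $c\ge1$, $p\ge1$ and $\eta\in(0,1)$.
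\begin{enumerate}
\item[(i)] There is a constant $C$ such that, if $K\le d^p$, $T\ge K^C$ and $C\log T\le W\le d^{1-\eta}$, then the least $B$ with $\Mm(B,W)\le(K\log T)^c\sqrt T$ is $\widetilde\Theta(K/W)$.
\item[(ii)] Let $d$ be sufficiently large and $W\le d$. Suppose that $L:=\lfloor\log_2\log_dT\rfloor-3-\lceil\log_2(c+1)\rceil$ is positive, and let $K=\lfloor W(d/W)^L\rfloor$. Then $\Lambda=O(\log^{12}d)$, and $\Mm(B,W)\le d^c\sqrt T$ implies $B\ge\frac12\bigl(d/(W\Lambda)\bigr)^L$.
\item[(iii)] If $T\ge K^3$ and $\omega:=\frac12\min\{d/W,K/d\}\ge\Lambda$, then $\Mm(T,W)\ge\Lambda^{-2}\omega^{1/4}\sqrt{dT}$.
\item[(iv)] If $K=d^{\,1+\lceil\log_2\log_2d\rceil}$, $T\ge K^3$ and $W\le d/\Lambda$, then $\Mm(T,W)\ge\frac12\Lambda^{-2}d\sqrt{T/W}$.
\end{enumerate}
\end{corollary}

By part (iii), near-minimax regret is possible only if $W=\widetilde\Omega(d)$ or $K=\widetilde O(d)$. In the latter case the features are not needed in the first place.

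Both theorems follow from one proposition.

\begin{proposition}\label{prop:master}
Let $T\ge K^3$, let $L\ge1$ and $r\ge\max\{\lambda,2\}$ be integers, and assume one of the following:
\begin{enumerate}
\item[(a)] \emph{(few batches)} $r_1=2$, $z\ge1$, and $B\le r^L$;
\item[(b)] \emph{(any number of batches)} $r_1=r$ and $z=r^{-2^{-L}}$.
\end{enumerate}
Suppose that
\begin{equation}\label{eq:hyp}
128\,Wr_1(2200\lambda^2r)^L\le K,\qquad
1600\lambda^5Wr\le d,\qquad
8Wd\,r^{2L+2}z^{2^{L+1}-1}\le T.
\end{equation}
Then
\[
\Mm(B,W)\ \ge\ R:=\frac{r\sqrt{8WzT}}{3200\lambda^3}.
\]
\end{proposition}

\paragraph{Proof roadmap.}
We assume the hypotheses of the proposition until its proof is complete. Section~\ref{sec:family} builds the instances. The proof then has three steps.
\begin{enumerate}
\item[(A)] \textbf{Exploration (Section~\ref{sec:explore}).} Regret at most $R$ forces heavy sampling below many roots.
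\item[(B)] \textbf{Windows (Section~\ref{sec:windows}).} With high probability, every interval that examines few nodes of a level examines far fewer clean ones.
\item[(C)] \textbf{Recursion (Section~\ref{sec:recursion}).} Applying (B) on every level bounds the number of heavily sampled roots, which contradicts (A).
\end{enumerate}

\subsection{The Hard Family}\label{sec:family}

Put $r_j:=r$ for $2\le j\le L$, and define
\[
k:=8W,\qquad D:=2\lambda^2,\qquad \kappa:=800\lambda^2,
\]
\[
q_j:=2kr_j,\qquad u_j:=42\lambda^2q_j,\qquad m_j:=2200\lambda^2r_j,\qquad \pi_j:=\lambda/m_j\qquad(j\in[L]).
\]
Here $D$ is the pool size, $m_j$ the branching factor, $\pi_j$ the probability of being clean, and $q_j$ the size of a window. The hypotheses imply $L\le\lambda$, $12\le\lambda\le W$, $m_j\le u_j$ and $\pi_j\ge1/K$.

\paragraph{The forest.}
Let $V_{L+1}$ be a set of $16kr$ roots. For $j=L,\dots,1$, give each node of $V_{j+1}$ exactly $m_j$ children, and let $V_j$ be the set of these children. The arms are the leaves $V_1$. Their number is $16kr\prod_jm_j$, which is at most $K$ by \eqref{eq:hyp}. Write $v_j(a)$ for the ancestor of arm $a$ in $V_j$, so that $v_1(a)=a$.

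\paragraph{The pools.}
Level $j\in[L]$ has its own set of items $X_j$, a copy of $[D]\times[u_j]$. A standard random construction, given in Appendix~\ref{app:pools}, yields the following.

\begin{lemma}[Expanding pools]\label{lem:pools}
For each $j\in[L]$ there are sets $\Gamma(v)\subseteq X_j$ of size $D$, one for each $v\in V_j$, such that siblings have disjoint sets and
\begin{equation}\label{eq:expand}
\Bigl|\bigcup_{v\in F}\Gamma(v)\Bigr|\ge(D-2\lambda)|F|\qquad\text{for all }F\subseteq V_j\text{ with }|F|\le7\lambda q_j .
\end{equation}
\end{lemma}

\paragraph{The reward scales.}
For $0\le j\le L+1$ let
\[
\varepsilon_j:=\frac{8R}T\,r^{L+1-j}z^{2^{L+1-j}-1},\qquad\text{and put}\qquad\Delta:=\varepsilon_{L+1}=\frac{8R}T .
\]
We have $\varepsilon_j/\varepsilon_{j+1}=rz^{2^{L-j}}\ge1$, so the scales are nonincreasing. In case (b), $\varepsilon_0=\varepsilon_1$. The last inequality in \eqref{eq:hyp} gives
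\begin{equation}\label{eq:small}
\varepsilon_1^2=\frac{k\,r^{2L+2}z^{2^{L+1}-1}}{(400\lambda^3)^2\,T}\le\frac1{16d}.
\end{equation}
Since $\varepsilon_{j+1}^2/\varepsilon_j=8Rr^{L-j-1}/(Tz)$ and $R^2=kr^2zT/(8D\kappa^2)$, we also have
\begin{equation}\label{eq:balance}
r^{j-L}(\kappa\varepsilon_{j+1})^2=\frac{kr}R\cdot\frac{\varepsilon_j}D\qquad(0\le j\le L).
\end{equation}

\begin{definition}[Hard family]
Define $p_j$ by $(1-p_j)^D=\pi_j$. Let $Z_j\subseteq X_j$ contain each item with probability $p_j$, independently over items and levels, and put $Z=(Z_1,\dots,Z_L)$. The items of $Z_j$ are \emph{defective}. The \emph{base instance} has Bernoulli rewards with means
\[
\mu^Z_a:=\frac12-\sum_{j=1}^L\frac{\varepsilon_j}D\,\bigl|\Gamma(v_j(a))\cap Z_j\bigr| .
\]
For a root $g$, the \emph{perturbed instance} has means $\mu_a^{Z,g}:=\mu_a^Z+\Delta\,\ind\{v_{L+1}(a)=g\}$. A node $v\in V_j$ with $j\le L$ is \emph{clean} if $\Gamma(v)\cap Z_j=\emptyset$, and \emph{dirty} otherwise. An arm $a$ is \emph{perfect} if $v_1(a),\dots,v_L(a)$ are all clean.
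\end{definition}

These are linear instances on one action set. With $\mathbf 1_S$ the indicator vector of $S$, take
\begin{align*}
x_a&=\Bigl(\tfrac1{\sqrt2},\ \tfrac12\mathbf 1_{\{v_{L+1}(a)\}},\ \bigl(\tfrac1{2\sqrt{LD}}\mathbf 1_{\Gamma(v_j(a))}\bigr)_{j\le L}\Bigr),\\
\theta&=\Bigl(\tfrac1{\sqrt2},\ 2\Delta\mathbf 1_{\{g\}},\ \bigl(-2\varepsilon_j\sqrt{L/D}\,\mathbf 1_{Z_j}\bigr)_{j\le L}\Bigr),
\end{align*}
and set the second block of $\theta$ to zero for a base instance. The dimension is $1+16kr+\sum_jDu_j\le200\lambda^5kr\le d$. We have $\|x_a\|_2=1$, and $\|\theta\|_2^2\le\frac12+4d\varepsilon_1^2\le1$ by \eqref{eq:small}. Since $L\le\lambda\le\sqrt d$, the same inequality gives $\sum_{j=1}^L\varepsilon_j\le1/4$ and $\Delta\le1/4$. All means therefore lie in $[1/4,3/4]$.

We write $\P_Z$ and $\P_{Z,g}$ for the laws under fixed instances. Unsubscripted $\P$ and $\E$ refer to the base instance with random $Z$.

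\begin{definition}[Examined mass]
Let $h_j:=(\kappa\varepsilon_j)^{-2}$ for $1\le j\le L+1$, with one exception: in case (a), put $h_1:=h_2$. For an interval $I$, let $N_v(I)$ count the pulls in $I$ of arms in the subtree of $v$. Define
\[
S_j(I):=\sum_{v\in V_j}\min\Bigl\{1,\frac{N_v(I)}{h_j}\Bigr\}.
\]
For $j\le L$, let $C_j(I)$ be the part of this sum over clean nodes, and let $\Dirty_j(I)$ be the sum of $N_v(I)$ over the dirty nodes $v\in V_j$.
\end{definition}

The thresholds satisfy $h_1\le\dots\le h_{L+1}$. Both $S_j$ and $C_j$ are monotone and subadditive in $I$, and adding one round increases them by at most $1$.

\subsection{Exploration below Many Roots}\label{sec:explore}

Fix a $(B,W)$-algorithm. Suppose, for a contradiction, that its expected regret is at most $R$ on every base instance and every perturbed instance. Let $\mathcal E$ be the event that some arm is perfect.

\begin{lemma}[Exploration]\label{lem:explore}
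$\E\bigl[S_{L+1}([T])\,\ind\{\mathcal E\}\bigr]\ge6kr$.
\end{lemma}

\begin{proof}
Siblings have disjoint pools, so a given node of $V_{j+1}$ has no clean child with probability $(1-\pi_j)^{m_j}\le e^{-\lambda}$. Start at a root $g$ and repeatedly move to the first clean child. The levels are independent, so this reaches a perfect arm with probability at least $1-Le^{-\lambda}\ge3/4$.

Fix $Z$ such that there is a perfect arm below $g$. Write $N=N_g([T])$ and $h=h_{L+1}$. Since $z\ge1/r$ and $kr\ge\lambda^2$,
\[
h=\frac{T^2}{64\kappa^2R^2}=\frac{\lambda^2T}{4kr^2z}\le\frac T2 .
\]
In the instance perturbed at $g$, every pull outside the subtree of $g$ has regret at least $\Delta$. Hence $\P_{Z,g}(N\le h)\le R/(\Delta T/2)=1/4$.

Stop the interaction when the algorithm selects an arm below $g$ for the $(\lfloor h\rfloor+1)$-st time, before the reward is drawn, or at time $T$ if this never happens. The stopped transcript determines whether $N\le h$. It contains at most $h$ rewards whose laws differ under $\P_Z$ and $\P_{Z,g}$. Because the means lie in $[1/4,3/4]$, each contributes at most $16\Delta^2/3$ to the Kullback--Leibler divergence. By the chain rule and Pinsker's inequality, the two stopped laws are within total variation distance $\sqrt{8/3}/\kappa\le1/4$. Thus $\P_Z(N>h)\ge1/2$.

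Each of the $16kr$ roots therefore contributes at least $\frac34\cdot\frac12$ to the expectation.
\end{proof}

\subsection{Few Clean Nodes in Every Window}\label{sec:windows}

We treat exact queries first, then noisy rewards, and finally a learner that starts with a memory state. For the next two lemmas, fix $j\in[L]$ and drop the subscript from $q_j,u_j,p_j,\pi_j,\varepsilon_j,h_j$.

An \emph{inspection} of an item reveals whether it belongs to $Z_j$. An \emph{inspection procedure} chooses distinct items adaptively, using the previous answers and randomness independent of $Z_j$. Its memory is unlimited.

\begin{lemma}[Exact inspections]\label{lem:exact}
Suppose that a procedure makes at most $2Dq$ inspections and outputs weights $w\in[0,1]^{V_j}$ with $\sum_vw_v\le q$. Then
\[
\P\Bigl(\sum_{v\text{ clean}}w_v>k\Bigr)\le2\cdot2^{-k}.
\]
\end{lemma}

\begin{proof}
\emph{Rounding the weights.}
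Extend the procedure as follows. Select each node $v$ independently with probability $w_v$. If at most $4q$ nodes are selected, inspect all remaining items in their pools. The extended procedure makes at most $6Dq$ inspections. Say that it \emph{succeeds} if at least $f:=k/2$ nodes are clean and have fully inspected pools.

Condition on $Z_j$ and $w$, and suppose that the clean weight exceeds $k$. By Markov's inequality, more than $4q$ nodes are selected with probability at most $1/4$. By Chebyshev's inequality, fewer than $k/2$ clean nodes are selected with probability at most $4/k\le1/4$. So the procedure succeeds with conditional probability at least $1/2$. It remains to show that its overall success probability is at most $2^{-k}$.

\emph{Few pools are substantially inspected.}
A node becomes \emph{active} as soon as $4\lambda$ items of its pool have been inspected. If $F$ is a set of at most $7\lambda q$ active nodes, then \eqref{eq:expand} gives
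\[
(D-2\lambda)|F|\le\Bigl|\bigcup_{v\in F}\Gamma(v)\Bigr|\le6Dq+(D-4\lambda)|F| ,
\]
so $|F|\le3Dq/\lambda=6\lambda q$. As $7\lambda q\ge6\lambda q+1$, at most $6\lambda q$ nodes ever become active. Number them in order of activation, breaking ties by a fixed rule.

\emph{Active nodes are rarely clean.}
Fix $J\subseteq[6\lambda q]$ with $|J|=f$. Call an inspection \emph{marked} if its item lies in the pool of a node that was active before the inspection and whose number is in $J$. Whether an inspection is marked is determined before its answer is revealed. Given the past, that answer is ``not defective'' with probability $1-p$.

Suppose that the nodes with numbers in $J$ all exist, are clean, and have fully inspected pools. These pools contain at least $(D-2\lambda)f$ items in total. If the inspection of such an item is unmarked, the item is among the first $4\lambda$ inspected items of one of these pools. So there are at least $(D-6\lambda)f$ marked inspections, and none finds a defective item. The probability of this is at most
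\[
(1-p)^{(D-6\lambda)f}=\pi^{(1-3/\lambda)f}\le(8\pi)^f,
\]
where we used $\pi\ge1/K\ge2^{-\lambda}$. A node whose pool is fully inspected is active. A union bound over $J$ therefore bounds the success probability by
\[
\binom{6\lambda q}f(8\pi)^f\le\Bigl(\frac{96e\lambda q\pi}k\Bigr)^{k/2}=\Bigl(\frac{192e}{2200}\Bigr)^{k/2}\le2^{-k}.\qedhere
\]
\end{proof}

A \emph{fresh policy} chooses arms using only the rewards of its own pulls and randomness independent of $Z$. It has no memory or batch constraint.

\begin{lemma}[Noisy rewards]\label{lem:noisy}
Assume $h=(\kappa\varepsilon)^{-2}$. Run a fresh policy on the random base instance for at most $T$ rounds, and stop it before any pull that would make $S_j$ exceed $q$. If $I$ is the interval of rounds played, then $\P(C_j(I)>k)\le3\cdot2^{-k}$.
\end{lemma}

\begin{proof}
We simulate the run by an inspection procedure. The sets $Z_{j'}$ with $j'\ne j$ are independent of $Z_j$, so we regard them as part of the procedure's randomness.

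\emph{Rewards from item streams.}
Write $\mu_a^Z=\frac12-\frac\varepsilon D|\Gamma(v_j(a))\cap Z_j|-\beta_a$, where $\beta_a\in[0,1/4]$ is known to the procedure. Give each item $i\in X_j$ its own stream of independent bits with law $\Ber(\frac12-2\varepsilon\,\ind\{i\in Z_j\})$. When arm $a$ is pulled, toss a fair coin. On heads, pick a uniform item of $\Gamma(v_j(a))$ and return the next unread bit of its stream. On tails, return a fresh $\Ber(\frac12-2\beta_a)$ bit. Given $Z$ and the past, the returned bit has law $\Ber(\mu_a^Z)$.

\emph{Streams from inspections.}
Let $P_0$ and $P_1$ be the laws of the first $\lfloor h\rfloor$ bits of a nondefective and a defective item. The divergence of $\Ber(\frac12-2\varepsilon)$ from $\Ber(\frac12)$ is at most $16\varepsilon^2$. By Pinsker's inequality, the total variation distance $\tau$ between $P_0$ and $P_1$ satisfies $\tau\le\sqrt{8h\varepsilon^2}\le3/\kappa$. We can write
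\[
P_0=(1-\tau)P_*+\tau P_0',\qquad P_1=(1-\tau)P_*+\tau P_1'
\]
for some probability laws $P_*,P_0',P_1'$. At the start, flag each item independently with probability $\tau$. Inspect each flagged item and draw its first $\lfloor h\rfloor$ bits from $P_0'$ or $P_1'$, according to the answer. For an unflagged item, draw these bits from $P_*$ without an inspection. If a later bit of some stream is needed, inspect that item if necessary and draw the bit from its correct law. Given $Z$, the streams have exactly the required joint law.

\emph{Counting inspections.}
The expected number of flags is $Du\tau\le\frac{126}{800}Dq\le Dq/6$. A sum of independent indicators is at least $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean \cite[Theorem~4.4]{MU05}. So more than $Dq$ items are flagged with probability at most $2^{-Dq}\le2^{-k}$. In that case, let the procedure inspect nothing and output $w=0$.

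Every other inspection is of an item whose stream is read more than $h$ times. The number of such items is at most
\[
\sum_{i\in X_j}\min\Bigl\{1,\sum_{v:\,i\in\Gamma(v)}\frac{N_v(I)}h\Bigr\}\le D\,S_j(I)\le Dq .
\]
The procedure thus makes at most $2Dq$ inspections. Let it output $w_v=\min\{1,N_v(I)/h\}$, whose clean weight is $C_j(I)$. Lemma~\ref{lem:exact} completes the proof.
\end{proof}

We now return to the given algorithm. Call a pair $(j,I)$, with $j\in[L]$ and $I\subseteq[T]$ an interval, a \emph{window} if $S_j(I)\le q_j$. For $j=1$ in case (a), we require in addition that $I$ lie inside one batch. Let $\mathcal G$ be the event that $C_j(I)\le k$ for every window $(j,I)$. The next lemma is the only place where the memory bound is used.

\begin{lemma}[All windows]\label{lem:windows}
$\P(\mathcal G)\ge15/16$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_T$ be independent and uniform on $[0,1]$, and independent of $(Z,U)$. Let a pull of arm $a$ in round $t$ return $\ind\{\xi_t\le\mu_a^Z\}$. This defines the runs of all policies on one probability space.

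Consider first a level with $h_j=(\kappa\varepsilon_j)^{-2}$. A \emph{label} is a tuple $(t,b,s,M,M')$ with $t,b\in[T]$, $0\le s<t$, and $M,M'$ memory states. There are at most $T^32^{2W}\le2^{5W}$ labels. Each label defines a policy that starts in round $t$. It computes the batch that the algorithm would plan from $(b,s,M,U)$, and plays that batch from round $t$ onward. It then continues as the algorithm would if its state at the end of that batch were $M'$. If no such batch is defined, or if it ends before round $t$, the policy does nothing.

For a fixed label this is a fresh policy, so Lemma~\ref{lem:noisy} applies to it. Now let $(j,I)$ be a window of the actual run, where $I$ starts in round $t$ of batch $b$. From round $t$ onward, the actual run coincides with the run of the label $(t,b,t_{b-1},M_{b-1},M_b)$. Since $S_j(I)\le q_j$, the interval $I$ is contained in the stopped run of that label. By monotonicity of $C_j$ and a union bound over labels, some window on level $j$ has $C_j(I)>k$ with probability at most $2^{5W}\cdot3\cdot2^{-k}$.

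It remains to treat level $1$ in case (a). The pulls in an interval $[t,t']$ inside batch $b$ are determined by $U$ and the tuple $(t,t',b,t_{b-1},M_{b-1})$. This tuple has at most $T^42^W\le2^{5W}$ values. For each fixed value, the resulting weights $\min\{1,N_v([t,t'])/h_1\}$ depend only on $U$. Replace them by zero if they are undefined or their sum exceeds $q_1$. Lemma~\ref{lem:exact}, applied with no inspections, and a union bound give the same estimate as before.

Summing over levels, $\P(\mathcal G^c)\le3L\,2^{5W-k}\le3W\,2^{-3W}\le1/16$.
\end{proof}

\subsection{From Windows to Batches and Regret}\label{sec:recursion}

The remaining argument is deterministic.

\begin{lemma}[Recursion]\label{lem:recursion}
On the event $\mathcal E\cap\mathcal G$,
\[
S_{L+1}([T])\le2kr+2kr\,\frac{\Reg_T}R .
\]
\end{lemma}

\begin{proof}
For each $j\in[L]$, split $[T]$ greedily from left to right into maximal intervals $I$ such that $(j,I)$ is a window. Call this partition $\mathcal P_j$ and let $\nu_j$ be its size. On $\mathcal G$, every subinterval of a member of $\mathcal P_j$ has $C_j\le k$. Put
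\[
e_j:=\frac{\Dirty_j([T])}{h_{j+1}},\qquad y_j:=k\nu_j+e_j .
\]
We will use that $q_j-1-k\ge kr_j$, which holds because $r_j\ge2$.

\emph{One level to the next.}
The pulls below a node are the sum of the pulls below its children, and $h_j\le h_{j+1}$. So every interval $I$ satisfies
\begin{equation}\label{eq:step}
S_{j+1}(I)\le\sum_{v\in V_j}\min\Bigl\{1,\frac{N_v(I)}{h_{j+1}}\Bigr\}\le C_j(I)+\frac{\Dirty_j(I)}{h_{j+1}} .
\end{equation}
Let $j<L$. By maximality, each member of $\mathcal P_{j+1}$ other than the last has $S_{j+1}>q_{j+1}-1$. The common refinement of $\mathcal P_j$ and $\mathcal P_{j+1}$ has at most $\nu_j+\nu_{j+1}-1$ members. Applying subadditivity, and then \eqref{eq:step} to each member of the refinement, gives
\[
(\nu_{j+1}-1)(q_{j+1}-1)\le\sum_{I\in\mathcal P_{j+1}}S_{j+1}(I)\le k(\nu_j+\nu_{j+1}-1)+e_j .
\]
Thus $kr(\nu_{j+1}-1)\le y_j$, and so
\begin{equation}\label{eq:rec}
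y_{j+1}\le k+\frac{y_j}r+e_{j+1}.
\end{equation}
For $j=L$, subadditivity and \eqref{eq:step} over the members of $\mathcal P_L$ give $S_{L+1}([T])\le y_L$.

\emph{The leaves.}
Let $B'=B$ in case (a) and $B'=1$ in case (b), so that $B'\le r^L$. All but at most $B'$ members $I$ of $\mathcal P_1$ have $S_1(I)>q_1-1$. The exceptions end at a batch boundary in case (a), and at time $T$ in case (b). Since $S_1(I)\le C_1(I)+\Dirty_1(I)/h_1$, every other member has $\Dirty_1(I)/h_1\ge kr_1$. Hence
\[
k\nu_1\le kB'+\frac{\Dirty_1([T])}{r_1h_1}.
\]
Unrolling \eqref{eq:rec} now yields
\begin{equation}\label{eq:unrolled}
S_{L+1}([T])\le2k+kr+r^{1-L}\,\frac{\Dirty_1([T])}{r_1h_1}+\sum_{j=1}^Lr^{j-L}e_j .
\end{equation}

\emph{Paying for dirty pulls.}
On $\mathcal E$ the optimal mean is $1/2$. Each dirty node on level $j$ of an arm's path lowers the arm's mean by at least $\varepsilon_j/D$. Together with \eqref{eq:balance}, this gives
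\[
\sum_{j=1}^Lr^{j-L}e_j=\frac{kr}R\sum_{j=1}^L\frac{\varepsilon_j}D\,\Dirty_j([T])\le\frac{kr}R\,\Reg_T .
\]
The third term of \eqref{eq:unrolled} is at most the $j=1$ term of this sum. In case (a) this holds because $h_1=h_2$. In case (b) it follows from $r_1=r$, from \eqref{eq:balance} with $j=0$, and from $\varepsilon_0=\varepsilon_1$. Finally, $2k\le kr$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
We always have $S_{L+1}([T])\le16kr$, and we assumed that $\E[\Reg_T]\le R$. Lemmas~\ref{lem:windows} and~\ref{lem:recursion} give
\[
\E\bigl[S_{L+1}([T])\,\ind\{\mathcal E\}\bigr]\le2kr+2kr+16kr\,\P(\mathcal G^c)\le5kr .
\]
This contradicts Lemma~\ref{lem:explore}. The action set does not depend on the algorithm, so $\Mm(B,W)\ge R$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:batches} and~\ref{thm:regret}]
Let $\rho=(K/W)^{1/L}$ for Theorem~\ref{thm:batches}, and $\rho=d/W$ for Theorem~\ref{thm:regret}. In both cases the hypotheses give $\Lambda\le\rho\le d/W$, and in particular $\lambda\ge12$. Put $r=\lceil\lambda\rho/\Lambda\rceil$. Then
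\[
\lambda\le r\le\frac\rho{1600\lambda^5},\qquad 2200\lambda^2r\le\frac\rho{256},\qquad R\ge\Lambda^{-2}\rho\sqrt{WzT}.
\]
The second inequality in \eqref{eq:hyp} follows from $W\rho\le d$.

For Theorem~\ref{thm:batches}, use case (a) with $z=(T/K^5)^{1/(2^{L+1}-1)}$. We have $B\le(\rho/\Lambda)^L\le r^L$. The first inequality in \eqref{eq:hyp} holds because $256W(\rho/256)^L\le K$. The third holds because each of $8Wr^L$, $r^L$, $r$ and $d$ is at most $K$, so that $8Wdr^{2L+2}\le K^5$. Substituting $z$ into the bound on $R$ gives the theorem.

For Theorem~\ref{thm:regret}, use case (b). The left side of the first inequality in \eqref{eq:hyp} is at most $W\rho^{L+1}\le K$. The third inequality holds because $z\le1$ and each of $8Wr^{L+1}$, $r^{L+1}$ and $d$ is at most $K$. The theorem follows from $\sqrt z\ge\rho^{-2^{-L-1}}$ and $\rho\sqrt W=\sqrt{d\rho}$.
\end{proof}

\section{Upper Bound with Nearly Linear Memory}\label{sec:upper}

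We implement phased elimination \cite{LS20,EKMM21,RYZ21} so that it stores one $d$-dimensional vector per batch. The active set and the design matrix are recomputed from these vectors whenever they are needed. We assume $T\ge4d$, since otherwise any algorithm has regret at most $2\sqrt{dT}$.

\subsection{Algorithm Description}

For $i\ge0$ let
\[
s_i:=(T/d)^{1-2^{-i}},\qquad n_i:=2d\lceil s_i\rceil,\qquad c_i:=\frac{1+\sqrt{\log(KT)}}{\sqrt{s_i}} .
\]
Start with $\mathcal A_1=[K]$. For $i=1,2,\dots$, carry out the following steps, stopping when round $T$ is reached. Determinants and inverses are taken on the span of $\{x_a:a\in\mathcal A_i\}$.
\begin{enumerate}
\item Choose $a_1,\dots,a_{n_i}\in\mathcal A_i$, with repetitions allowed, to maximize the determinant of $G_i:=\sum_tx_{a_t}x_{a_t}^\top$. Break ties by a fixed rule.
\item Pull these arms in one batch. Starting from $\phi_i=0$, after each reward $Y_t$ add to $\phi_i$ the vector $Y_tG_i^{-1/2}x_{a_t}$, with each coordinate rounded toward zero to a multiple of $T^{-2}$.
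\item For $a\in\mathcal A_i$ put $\widehat\mu_a:=\langle G_i^{-1/2}x_a,\phi_i\rangle$. Let $\mathcal A_{i+1}$ consist of the arms of $\mathcal A_i$ whose estimate is within $2c_i$ of the largest.
\end{enumerate}

\subsection{Algorithm Analysis}

\begin{formalthree}[Formal]
For every action set and every linear instance with rewards in $[0,1]$, the algorithm uses at most $P:=\lceil\log_2\log_2(T/d)\rceil$ batches, with boundaries fixed in advance. It stores $O(Pd\log T)$ bits after every round, and
\[
\E[\Reg_T]\le16P\bigl(1+\sqrt{\log(KT)}\bigr)\sqrt{dT}+2 .
\]
\end{formalthree}

We use the standard exchange argument for optimal designs; see, for example, \cite{MSTX19}.

\begin{lemma}[Design]\label{lem:design}
For all $a\in\mathcal A_i$ we have $x_a^\top G_i^{-1}x_a\le1/s_i$.
\end{lemma}

\begin{proof}
Let $G'=G_i+x_ax_a^\top$ and $\ell(x)=x^\top G'^{-1}x$. The values of $\ell$ on the $n_i+1$ vectors that make up $G'$ sum to at most $d$. Removing a vector $x$ multiplies $\det G'$ by $1-\ell(x)$. By optimality of the design, $x_a$ has the smallest of these values, so $\ell(x_a)\le d/(n_i+1)$. The Sherman--Morrison formula gives
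\[
x_a^\top G_i^{-1}x_a=\frac{\ell(x_a)}{1-\ell(x_a)}\le\frac d{n_i+1-d}\le\frac1{s_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Batches and space.}
We have $s_P\ge T/(2d)$, so $n_P\ge T$ and there are at most $P$ batches. The set $\mathcal A_i$ and its design are functions of $\phi_1,\dots,\phi_{i-1}$, so only the vectors $\phi_i$ need to be stored. By Lemma~\ref{lem:design}, each increment has norm at most $1$. Every coordinate is thus a multiple of $T^{-2}$ of magnitude at most $T$, and takes $O(\log T)$ bits.

\emph{Concentration.}
Consider a batch $i$ that is completed, condition on the earlier batches, and fix $a\in\mathcal A_i$. Without rounding, $\widehat\mu_a=\sum_t\gamma_tY_t$ with $\gamma_t=x_a^\top G_i^{-1}x_{a_t}$. This has mean $\mu_a$, and $\sum_t\gamma_t^2=x_a^\top G_i^{-1}x_a\le1/s_i$. By Hoeffding's inequality, its error exceeds $\sqrt{\log(KT)/s_i}$ with probability at most $2/(KT)^2$. Rounding moves $\phi_i$ by at most $\sqrt d/T\le1$ in norm, and hence moves $\widehat\mu_a$ by at most $1/\sqrt{s_i}$. With probability at least $1-2/T$, therefore, $|\widehat\mu_a-\mu_a|\le c_i$ for all completed batches $i$ and all $a\in\mathcal A_i$.

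\emph{Regret.}
On this event an optimal arm is never removed, and every arm of $\mathcal A_i$ has gap at most $4c_{i-1}$. For $i=1$ this holds because $c_0\ge1$. Since $n_i\le4ds_i$ and $s_i/\sqrt{s_{i-1}}=\sqrt{T/d}$, batch $i$ has regret at most $4n_ic_{i-1}\le16(1+\sqrt{\log(KT)})\sqrt{dT}$. The failure event contributes at most $2$ to the expectation.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In unstructured bandits, memory and adaptivity substitute for each other. In linear bandits the ability to share observations between arms depends on having about $d$ bits. With polynomially fewer, the minimax rate is lost however often the learner adapts. For polynomially many arms, the features then do not even reduce the worst-case number of batches needed for $\sqrt T$ regret.

Two quantitative questions remain open. For fully sequential learners with $W\ll d$ and many arms, the regret lies between $\widetilde\Omega(d\sqrt{T/W})$ and $\widetilde O(\sqrt{KT})$, and we do not know whether it must grow polynomially with $K$. Also, our batch bound is tight up to a polylogarithmic factor for each level of the forest, and the horizon limits the number of useful levels to about $\log_2\log_dT$. We do not know whether nearly $K/W$ batches are still needed when $K$ is much larger than $d^{\log_2\log_dT}$.

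\appendix
\section{Deferred Proofs}\label{app:deferred}

\subsection{Existence of expanding pools}\label{app:pools}

\begin{proof}[Proof of Lemma~\ref{lem:pools}]
Regard $X_j$ as $D$ rows of length $u=u_j$. Independently for each parent in $V_{j+1}$ and each row, choose a uniformly random injection from the parent's $m_j$ children into that row. Let $\Gamma(v)$ consist of the $D$ items assigned to $v$. Siblings then have disjoint pools.

Fix $F\subseteq V_j$ of size $f$, where $1\le f\le7\lambda q_j=u/(6\lambda)$. Reveal the $Df$ assignments to nodes of $F$ one at a time. Call an assignment a \emph{repeat} if its item has already appeared. Suppose that $a\le f$ items of the current row have appeared, $s$ of them for siblings of the current node. The next assignment is then a repeat with probability $(a-s)/(u-s)\le f/u$. If \eqref{eq:expand} fails for $F$, there are at least $2\lambda f$ repeats. This has probability at most
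\[
\binom{Df}{2\lambda f}\Bigl(\frac fu\Bigr)^{2\lambda f}\le\Bigl(\frac{e\lambda f}u\Bigr)^{2\lambda f}\le2^{-2\lambda f}\le K^{-2f}.
\]
There are at most $K^f$ sets of size $f$, and $\sum_{f\ge1}K^{-f}<1$. Some choice of pools therefore satisfies \eqref{eq:expand} for every $F$.
\end{proof}

\subsection{Parameter choices}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Take $L=\lceil p/\eta\rceil$, so that $(d/W)^L\ge d^p\ge K/W$. If $B\le K/(W\Lambda^L)$, then Theorem~\ref{thm:batches} gives regret at least $\Lambda^{-2}\sqrt T(T/K^5)^{2^{-L-2}}$. For $T\ge K^C$ with $C$ large enough, this exceeds $(K\log T)^c\sqrt T$.

For the upper bound we use \cite[Theorem~2]{HLZH26}. It states that for every $S\in[K]$, and $T$ at least a sufficiently large constant multiple of $K$, some algorithm uses $O(S\log T)$ bits and $O((K/S)(\log\log T)^2)$ batches and has regret $O(\sqrt{KT\log T}(\log\log T)^2)$ on all $K$-armed instances with rewards in $[0,1]$. Take $S=\Theta(W/\log T)$.

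(ii) Let $c_0=3+\lceil\log_2(c+1)\rceil$. We have $d\le K\le d^L$ and $L\le\log_2\log_2T\le\log_2d$, so $\Lambda=O(\log^{12}d)$. Moreover $T\ge d^{2^{L+c_0}}$ and $5L\le2^{L+c_0-1}$, so $T/K^5\ge d^{2^{L+c_0-1}}$. If $B\le K/(W\Lambda^L)$, then Theorem~\ref{thm:batches} gives regret at least
\[
\Lambda^{-2}d^{\,2^{c_0-3}}\sqrt T\ \ge\ \Lambda^{-2}d^{\,c+1}\sqrt T\ >\ d^c\sqrt T
\]
for large $d$. Hence $B>K/(W\Lambda^L)\ge\frac12(d/(W\Lambda))^L$.

(iii) Let $W'=\max\{W,\lceil d^2/K\rceil\}$. Then $K/W'\ge(d/W')^2$ and $d/W'\ge\omega\ge\Lambda$. Apply Theorem~\ref{thm:regret} with $L=1$ and memory $W'$, and use $\Mm(T,W)\ge\Mm(T,W')$.

(iv) Apply Theorem~\ref{thm:regret} with $L=\lceil\log_2\log_2d\rceil$, for which $(d/W)^{2^{-L-1}}\le\sqrt2$.
\end{proof}

\end{document}
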